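# Quadratic Optimization over Several Second-Order Cones with Linear Equality Constraints: A Randomized Algorithm with Nearly Optimal Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimizing a nonconvex quadratic function of $n$ variables subject to $k$ second-order cone constraints and any number of linear equalities, with integer data. Given a radius $R$, a randomized algorithm solves the problem restricted to the ball of radius $R$, up to an error $\epsilon$ in the objective and in the inequality constraints, with $(2n+1)^k\ell^{O(1)}$ bit operations. Here $\ell$ is the sum of the dimensions, the coefficient length and $\log(R/\epsilon)$, and the constant in $O(1)$ is independent of $k$. No genericity or constraint qualification is assumed. The best earlier explicit bounds known to us have exponent $2k+O(1)$ and concern generic instances. Under the randomized strong exponential time hypothesis (SETH), time $O(\ell^{k-3-\delta})$ is impossible for $k\ge6$ and $\delta>0$, so our exponent is optimal up to an additive constant. For fixed $k$ and no given radius, feasibility, finiteness and attainment are decided, and approximate solutions are found, in polynomial time. For $k=1$ this removes the two sufficient conditions of Guo, Deng, Fang, Wang and Xing.

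**Keywords** Quadratic programming · Second-order cone · Homotopy continuation · Fine-grained complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 65H20

## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
V:=\inf\quad & F(x)=x^TQx+2c^Tx\\
\text{s.t.}\quad & Ax=b,\\
& x\in\mathcal L_i=\{x\in\mathbb R^n\mid \sqrt{q_i(x)}\le a_i(x)\},\quad i=1,\dots,k,
\end{aligned}
\tag{QP-SOC}
$$

where $Q$ is symmetric and possibly indefinite, $A$ has $m$ rows, each $a_i$ is affine, and each $q_i$ is a polynomial of degree at most two that is nonnegative on $\mathbb R^n$. The entries of $A,b$ and the coefficients of $F,q_i,a_i$ are integers of at most $\tau$ bits. The format covers products of second-order cones and linear inequalities. It also covers convex quadratic constraints, since

$$
q\le y\iff \sqrt{4q+(y-1)^2}\le y+1\qquad(q\ge0). \tag{1.1}
$$

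Guo et al. [8] treated one cone $\sqrt{x^THx}\le f^Tx$, building on the semidefinite representations of Sturm and Zhang [16] and Jin et al. [12]. They obtained a polynomial-time algorithm for bounded feasible regions. For unbounded regions they compute the optimal value, and they recover a solution when one of two sufficient conditions holds. Attainment under a single quadratic inequality is studied in [19].

For several constraints, the known polynomial bounds come from real algebraic geometry. Barvinok [2] tested the solvability of $k$ homogeneous quadratic equations in $n^{O(k^2)}$ operations. Grigoriev and Pasechnik [7] found sample points in $n^{O(k)}$ operations and announced the same bound for optimization. Bienstock [4] gave an algorithm that is polynomial in the data and in $\log(1/\epsilon)$ for a fixed number of quadratic constraints, one of them strictly convex.

The sharpest explicit exponents known to us come from symbolic homotopies [10, 14]. For generic instances with a linear objective and $k$ quadratic equations, Safey El Din and Schost [14] need $\widetilde O(n^{2k+4}\tau)$ bit operations. They compute an exact parametrization of the roughly $n^k$ critical points, at a cost quadratic in their number. We show that high-accuracy optimization is possible at a cost linear in that number, for all instances.

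Let $R\ge1$ and $1/\epsilon\ge2$ be integers. Write (QP-SOC$_R$) for the problem with the additional cone $\|x\|\le R$, and $V(R)$ for its optimal value. A point is *$\epsilon$-feasible* if it satisfies $Ax=b$ exactly and each cone constraint in the form $\sqrt{q_i(x)}\le a_i(x)+\epsilon$. Put

$$
\ell=n+m+k+\tau+\lceil\log_2(R/\epsilon)\rceil .
$$

We prove the following.

- A randomized algorithm finds an $\epsilon$-feasible point of any feasible instance of (QP-SOC$_R$), with value at most $V(R)+\epsilon$, in time $(2n+1)^k\ell^{O(1)}$ (Theorem 3.1). A similar bound holds for $k$ arbitrary quadratic constraints in a ball (Corollary 3.1).
- Under randomized SETH, the same task cannot be done in time $O(\ell^{k-3-\delta})$ for any $k\ge6$ and $\delta>0$ (Theorem 5.1).
- For fixed $k$, problem (QP-SOC) is classified and approximately solved in polynomial time, whether or not its feasible region is bounded (Theorem 4.1).

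The first two results are the main contribution. We do not optimize the constant in $\ell^{O(1)}$, so the gain in running time is for large $k$. Polynomiality in the third result would also follow from the optimization theorem announced in [7, Theorem 1.5]. We include a proof so that the unbounded case of [8] is settled without that announcement.

The algorithm follows homotopy paths to the stationary points of a barrier function. Classical analyses bound the number of steps by a length in the condition metric [3], which can be large even when the logarithm of the condition number is small. Like Telen et al. [17], we use power series to choose the steps. The key estimate is that a branch point shortens the steps only on the sheets that meet it. Summing over all paths then gives a bound linear in their number.

Section 2 develops this root-finding tool. Section 3 treats the problem in a ball, and Sect. 4 removes the ball. The lower bound is proved in Sect. 5, and Sect. 6 concludes.

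## 2 Notations and Preliminaries

The Euclidean norm is $\|\cdot\|$. We write $|\cdot|$ for the largest modulus of the entries of a vector, for the induced norm of a matrix, and for the largest modulus of the coefficients of a polynomial system. In Sects. 2 and 3, all constants hidden in $O(\cdot)$ are absolute. Numerical parameters are powers of two, fixed in the order in which they are introduced.

### 2.1 Bihomogeneous Systems

Let $d,s\ge1$, $N=d+s$ and $z=(x,\lambda)\in\mathbb C^d\times\mathbb C^s$. Let $\mathcal P$ be the space of systems $P=(P_1,\dots,P_N)$ in which $P_j$ has degrees at most $(1,1)$ in $(x,\lambda)$ for $j\le d$, and at most $(2,1)$ for $j>d$.

We use the multihomogeneous Bézout bound [13]. If the variables of a square system form blocks of sizes $n_i$, and equation $j$ has degree at most $d_{ji}$ in block $i$, then the number of isolated roots is at most the coefficient of $\prod_i\vartheta_i^{n_i}$ in $\prod_j\sum_i d_{ji}\vartheta_i$. For $\mathcal P$ this is the coefficient of $\vartheta_1^d\vartheta_2^s$ in $(\vartheta_1+\vartheta_2)^d(2\vartheta_1+\vartheta_2)^s$, namely

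$$
D=D(d,s)=\sum_j2^j\binom dj\binom sj\le(2d+1)^s. \tag{2.1}
$$

**Lemma 2.1** *There is an absolute constant $C_0\ge2$ with the following property. Let $M\ge N$ and $G\in\mathcal P$, and suppose that $G(z)=0$ and $|G|,|z|,|G'(z)^{-1}|\le M$. Let $\mathcal U=\{y:|y-z|\le M^{-C_0}\}$. If $\tilde G\in\mathcal P$ and $|\tilde G-G|\le\xi\le M^{-3C_0}$, then $\tilde G$ has a unique root $\tilde z$ in $\mathcal U$, and*

$$
|\tilde z-z|\le M^{C_0}\xi,\qquad |\tilde G'(y)^{-1}|\le2M,\qquad |y-\tilde z|\le2M|\tilde G(y)|\quad(y\in\mathcal U).
$$

*Newton's method for $G$ converges quadratically to $z$ from every point within $M^{-2C_0}$ of $z$.*

*Proof* There are $N^{O(1)}$ monomials. They and their derivatives are bounded by $M^{O(1)}$ within distance 1 of $z$. For large $C_0$, the map $y\mapsto y-G'(z)^{-1}\tilde G(y)$ therefore sends $\mathcal U$ into itself and has derivative of norm at most $1/2$. The contraction principle gives the root and the three estimates. The last assertion follows from the bounds on the inverse Jacobian and on the second derivatives. □

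We start from products of Vandermonde forms, as in [14, Sect. 3.2]. Let $\alpha_j(x)=1+\sum_{i=1}^d j^ix_i$ and $\beta_j(\lambda)=1+\sum_{i=1}^s j^i\lambda_i$. Define $S\in\mathcal P$ by

$$
S_j=\alpha_j\beta_j\quad(j\le d),\qquad S_j=\alpha_j\alpha_{j+s}\beta_j\quad(d<j\le N).
$$

**Lemma 2.2** *The homogenization of $S$ has exactly $D$ roots in $\mathbb P^d\times\mathbb P^s$. All are finite, nonsingular and rational, with $N^{O(1)}$ bits. They can be listed in time $DN^{O(1)}$.*

*Proof* At any point, at most $d$ of the homogenized $\alpha_j$ and at most $s$ of the homogenized $\beta_j$ vanish. So at a root exactly one factor of each equation vanishes, with $d$ factors of the first kind and $s$ of the second. There are $D$ such choices. Each gives two nonsingular Vandermonde systems in $x$ and $\lambda$, and the rows of $S'$ at the root are nonzero multiples of their rows. □

### 2.2 A Random Homotopy

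Fix an integer $B\ge N$ and $P\in\mathcal P$ with $|P|\le2^B$. Define

$$
H_t=(1-t)P+tS+t(1-t)E. \tag{2.2}
$$

The real and imaginary parts of the coefficients of $E\in\mathcal P$ are independent and uniform on a dyadic grid in $[-1,1)$.

**Lemma 2.3** *One can choose $1/t_0$, $M$ and the reciprocal of the grid mesh, all of size $2^{B^{O(1)}}$, so that the following hold with probability at least $7/8$.*

*(a) The roots of $S$ continue to $D$ disjoint paths $z^i(t)$, $t_0\le t\le1$, of roots of $H_t$, along which $|H_t|,|z^i(t)|,|H_t'(z^i(t))^{-1}|\le M$.*

*(b) Every root $z$ of $P$ with $|z|,|P'(z)^{-1}|\le2^B$ is within $2^{-B-1}$ of some $z^i(t_0)$.*

*Proof* We have $|H_t-P|\le2^{B^{O(1)}}t$ and $|H_t-S|\le2^{B^{O(1)}}(1-t)$ on $[0,1]$. By Lemmas 2.1 and 2.2, we can choose $t_0$ so that, for every $E$, two things hold. The paths exist on $[1-t_0,1]$ with bounds $2^{B^{O(1)}}$, and each root in (b) is within $2^{-B-1}$ of a nonsingular root of $H_{t_0}$.

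Let $I=[t_0,1-t_0]$, so that $t(1-t)\ge t_0/2$ on $I$. Let $e$ be a coefficient of $E$, and suppose that the mesh is at most $\delta$. For fixed $t\in I$, $\gamma\in\mathbb C$ and $L\ge1$,

$$
\Pr\{|\gamma+t(1-t)e|\le L\delta\}=O((L\delta/t_0)^2). \tag{2.3}
$$

*Large roots.* Suppose that some $H_t$ with $t\in I$ has a root with $|z|>1/\delta$. Divide each of $(1,x)$ and $(1,\lambda)$ by its entry of largest modulus. Then one coordinate in each block equals 1, and one of the two homogenizing coordinates has modulus below $\delta$. Replace that coordinate by zero, and round $t$ and the other $N-1$ free complex coordinates to a $\delta$-net.

The result is one of at most $2^{B^{O(1)}}\delta^{-(2N-1)}$ fixed points. At this point all $N$ homogenized equations have modulus at most $2^{B^{O(1)}}\delta$. Each equation has a monomial equal to 1 there. Applying (2.3) to the coefficients of these monomials bounds the probability, for one net point, by $2^{B^{O(1)}}\delta^{2N}$. The union bound gives $2^{B^{O(1)}}\delta$. Fix $\delta=\delta_1=2^{-B^{O(1)}}$ making this at most $1/16$.

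*Ill-conditioned roots.* Suppose that $t\in I$, $H_t(z)=0$, $|z|\le1/\delta_1$ and $|H_t'(z)v|\le\delta$ for some $v$ with $|v|=1$. We may assume that $v_i=1$ for some $i$. Rounding $(t,z,v)$ gives one of at most $2^{B^{O(1)}}\delta^{-(4N-1)}$ net points, at which $|H_t(z)|$ and $|H_t'(z)v|$ are at most $2^{B^{O(1)}}\delta$.

In each equation, apply (2.3) first to the coefficient of the monomial $z_i$, which controls the derivative in direction $v$. Then apply it to the constant term, which controls the value and does not affect the derivative. One net point has probability at most $2^{B^{O(1)}}\delta^{4N}$. The union bound is at most $1/16$ for a suitable $\delta=\delta_2=2^{-B^{O(1)}}$. Take the mesh to be $\min(\delta_1,\delta_2)$.

Outside these two events, all roots over $I$ are uniformly bounded and uniformly nonsingular. The paths therefore continue across $I$ and stay disjoint, which proves (a). By (2.1), their endpoints are all the isolated roots of $H_{t_0}$. This proves (b). □

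### 2.3 Radii of Convergence along the Paths

We need Schottky's theorem in the form given by Ahlfors [1]. If $f$ is holomorphic on the unit disc and omits 0 and 1, then

$$
|f(u)|\le e^{21}\max(1,|f(0)|)^3\qquad(|u|\le1/2). \tag{2.4}
$$

**Lemma 2.4** *Assume Lemma 2.3(a). There are $r_0=M^{-O(1)}$ and $\frac12$-Lipschitz functions $\rho_i:[t_0,1]\to[r_0,1/2]$ such that the germ of $z^i$ at $t$ is holomorphic and bounded by $e^{21}M^3$ on the disc of radius $\rho_i(t)$ about $t$, and*

$$
\sum_{i=1}^D\int_{t_0}^1\frac{dt}{\rho_i(t)}=O(N^2D\log M). \tag{2.5}
$$

*Proof* Lemma 2.1, applied to complex values of the parameter, gives a radius $r_0=M^{-O(1)}$ within which each germ is holomorphic and bounded by $M+1$. We now show that most germs extend much further.

Take the irreducible components of $\{(t,z):H_t(z)=0\}$ through the start points $(1,z^i(1))$. They are curves on which $t$ is nonconstant and $J=\det H_t'(z)$ is not identically zero. Let $\Gamma$ be the disjoint union of their compact Riemann surfaces. Let $\pi:\Gamma\to\mathbb P^1$ be the map given by $t$, and let $e_p$ be its ramification index at $p$. The paths lift to $\Gamma$, and $\pi$ is unramified along them.

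*Degrees on $\Gamma$.* Let $g$ be a polynomial of degrees at most $(g_0,g_1,g_2)$ in $(t,x,\lambda)$. Its total degree as a meromorphic function, over the components where it is nonconstant, is at most

$$
\bigl(g_0+2N(g_1+g_2)\bigr)D. \tag{2.6}
$$

Indeed, for generic $\gamma$, the points of $\Gamma$ with $g=\gamma$ give distinct isolated solutions of $H=0$, $g=\gamma$. Their number is at most the coefficient of $\vartheta_0\vartheta_1^d\vartheta_2^s$ in

$$
(g_0\vartheta_0+g_1\vartheta_1+g_2\vartheta_2)(2\vartheta_0+\vartheta_1+\vartheta_2)^d(2\vartheta_0+2\vartheta_1+\vartheta_2)^s .
$$

Taking $\vartheta_0$ from the first factor contributes $g_0D$. Taking it from any one of the other $N$ factors contributes at most $2(g_1+g_2)D$. This proves (2.6).

In particular, each coordinate $z_j$ has degree at most $2ND$. The polynomial $J$ has degrees at most $(2N,2N,N)$, so it has at most $7N^2D$ zeros on $\Gamma$, counted with multiplicity.

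*Ramification.* We claim that

$$
\sum_{e_p\ge2,\ \pi(p)\ne\infty}e_p\le14N^2D. \tag{2.7}
$$

For this claim only, change the homogeneous coordinates of $\mathbb P^d$ and $\mathbb P^s$ linearly, so that the start points and the finitely many ramification points have finite $z$. The surface $\Gamma$, the map $\pi$ and the degree bounds are unchanged.

Let $p$ occur in the sum, and choose a local parameter $u$ with $t=\pi(p)+u^{e_p}$. The implicit function theorem forces $J(p)=0$. Differentiating $H=0$ gives

$$
J\frac{dz}{du}=-\operatorname{adj}(\partial_zH)\,\partial_tH\,\frac{dt}{du}.
$$

By the chain rule, $J\,dJ/du$ is a holomorphic multiple of $dt/du$. Hence $2\operatorname{ord}_pJ-1\ge e_p-1$, that is, $e_p\le2\operatorname{ord}_pJ$. Summation proves (2.7).

*Obstacles.* Return to the original coordinates. Let $\Sigma$ consist of the points $p$ with $\pi(p)\neq\infty$ at which either $e_p\ge2$, or some coordinate $z_j$ that is nonconstant on the component of $p$ equals $0$, $1$ or $\infty$. Then

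$$
\sum_{p\in\Sigma}e_p\le14N^2D+3N\cdot2ND=20N^2D. \tag{2.8}
$$

Let $r_i(t)$ be the largest radius, at most 1, of an open disc about $t$ on which the local inverse of $\pi$ along path $i$ extends holomorphically into $\Gamma\setminus\Sigma$. Put $r_i(t)=0$ if the path is in $\Sigma$ at time $t$. Inclusion of discs shows that $r_i$ is 1-Lipschitz. On this disc each coordinate is constant or omits $0,1,\infty$. By (2.4), the function

$$
\rho_i=\max(r_0,r_i/2)
$$

has the required extension property.

Suppose that $r_i(t)<1$. The lift of each radius of the disc has a limit in $\Gamma$. One of these limits is a point $p\in\Sigma$, since otherwise the inverse would extend to a larger disc. Charge $i$ to $p$, and note that $r_i(t)=|t-\pi(p)|$.

The indices charged to $p$ give distinct lifts of the same segment from $t$ to $\pi(p)$. These lifts meet no ramification point before their end, so they stay distinct until then. As $\pi$ has local degree $e_p$ at $p$, there are at most $e_p$ of them. Therefore

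$$
\sum_{i=1}^D\frac1{\rho_i(t)}\le2D+\sum_{p\in\Sigma}\frac{e_p}{\max(r_0,|t-\pi(p)|/2)}.
$$

The term for $p$ has integral $O(e_p\log(1/r_0))$ over $[0,1]$. Now (2.5) follows from (2.8). □

### 2.4 Following All Paths

**Theorem 2.1** *Let $B\ge N$, and let $P\in\mathcal P$ have rational coefficients of at most $B$ bits. A randomized algorithm lists at most $D$ points in $DB^{O(1)}$ bit operations. With probability at least $7/8$, every root $z$ of $P$ with $|z|,|P'(z)^{-1}|\le2^B$ is within $2^{-B}$ of a listed point.*

*Proof* Draw $E$ and assume the conclusions of Lemma 2.3. The computation is stopped if it exceeds the time bound proved below.

Follow each path from $t=1$ down to $t_0$, maintaining an approximation within $M^{-2C_0}$ of $z^i(t)$. Let $K$ be a sufficiently large constant multiple of $\log M$, and let $M_1=2^{31}M^3\ge e^{21}M^3+1$. Write $z^i(t+u)=\sum_j\zeta_ju^j$. One step is as follows.

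1. Compute $\tilde\zeta_0,\dots,\tilde\zeta_K$ with $|\tilde\zeta_j-\zeta_j|\le2^{-K}$.
2. Find the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that $|\tilde\zeta_j|h^j\le M_1$ for all $j\le K$.
3. Move to $t'=\max(t_0,t-h/2)$, with the new approximation $\sum_{j\le K}\tilde\zeta_j(t'-t)^j$.

*Cost of a step.* Newton's method refines $\zeta_0$ to any polynomial number of bits. Comparing coefficients in $H_{t+u}(z^i(t+u))=0$ expresses $\zeta_j$ as $H_t'(\zeta_0)^{-1}$ times a polynomial of degree at most three in $\zeta_0,\dots,\zeta_{j-1}$. Cauchy's estimate with radius $r_0$ gives $|\zeta_j|\le M^{O(K)}$ for $j\le K$. Each level of the recurrence thus magnifies errors by at most $M^{O(K)}$, so $O(K^2\log M)$ bits of precision suffice. A step costs $B^{O(1)}$ bit operations.

*Correctness of a step.* Put $y(u)=\sum_{j\le K}\zeta_ju^j$. For $|u|\le h$ we have $|y(u)|\le(K+1)(M_1+1)$. Hence $H_{t+u}(y(u))$ is bounded by $(KM)^{O(1)}$ on that disc. It vanishes to order at least $K+1$ at zero, so the Schwarz lemma gives

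$$
|H_{t+u}(y(u))|\le(KM)^{O(1)}2^{-K}\le M^{-4C_0}\qquad(|u|\le h/2).
$$

For real $u\in[t'-t,0]$, consider the distance $|y(u)-z^i(t+u)|$. By Lemma 2.1, whenever it is at most $M^{-C_0}$, it is in fact at most $2M^{1-4C_0}$. It is continuous and vanishes at $u=0$, so the smaller bound holds throughout. Replacing $\zeta_j$ by $\tilde\zeta_j$ adds at most $2^{1-K}$. The invariant is preserved.

*Number of steps.* By Lemma 2.4 and Cauchy's estimate, every $h\le\rho_i(t)$ passes the test in item 2. Each step other than the last therefore covers $[t-\rho_i(t)/4,t]$. On this interval $\rho_i\le\frac98\rho_i(t)$, so the step accounts for at least $2/9$ of $\int dt/\rho_i$. By (2.5), all paths together take $O(N^2D\log M)$ steps.

Finally, refine each endpoint to accuracy $2^{-B-1}$ and apply Lemma 2.3(b). □

## 3 Bounded Case

Gaussian elimination either shows that $Ax=b$ is inconsistent or parametrizes its solutions by $d=n-\operatorname{rank}A$ of the coordinates. The case $d=0$ is trivial, so we assume $d\ge1$. Denoting the free coordinates again by $x$, problem (QP-SOC$_R$) becomes

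$$
V(R)=\min\{F(x)\mid x\in\mathbb R^d,\ \sqrt{q_i(x)}\le a_i(x),\ i=1,\dots,s\},\qquad s=k+1. \tag{3.1}
$$

The last constraint is the ball, and $F$ may now have a constant term. The data are rational with $\ell^{O(1)}$ bits.

For $0<\eta,\mu\le1$ and $w\in\mathbb R^d$, define

$$
p_i=(a_i+\eta)^2-q_i,\qquad \Omega=\{x\mid\sqrt{q_i(x)}<a_i(x)+\eta\ \text{ for all } i\},
$$

$$
G_w(x)=F(x)-w^Tx-\mu\sum_{i=1}^s\ln p_i(x).
$$

The set $\Omega$ is open, bounded and convex. Each $q_i$ is the squared norm of a real affine map, and $\sqrt{t^2-\|y\|^2}$ is concave on the Lorentz cone. Hence each $\sqrt{p_i}$ is concave on $\Omega$.

Choose $U\ge s$, with $\log U=\ell^{O(1)}$, that bounds $\|x\|$, $\|\nabla F\|$ and all $p_i$ on $\Omega$ for every $\eta\le1$.

**Lemma 3.1** *If (3.1) is feasible and $\|w\|\le1$, then $G_w$ attains its minimum on $\Omega$. Every minimizer $\hat x$ satisfies*

$$
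F(\hat x)\le V(R)+2U\|w\|+\mu s\ln(U/\eta^2),\qquad p_i(\hat x)\ge p_{\min}:=\Bigl(\frac{\eta\mu}{3U^2}\Bigr)^2. \tag{3.2}
$$

*Proof* An optimal solution $x^*$ of (3.1) lies in $\Omega$ and has $p_i(x^*)\ge\eta^2$. Since $G_w$ tends to infinity at the boundary of $\Omega$, a minimizer exists. The inequality $G_w(\hat x)\le G_w(x^*)$ gives the first bound.

Stationarity and the concavity of $\sqrt{p_i}$ give, for each $j$,

$$
\begin{aligned}
4U^2&\ge(\nabla F(\hat x)-w)^T(x^*-\hat x)=\mu\sum_i\frac{\nabla p_i(\hat x)^T(x^*-\hat x)}{p_i(\hat x)}\\
&\ge2\mu\sum_i\Bigl(\sqrt{p_i(x^*)/p_i(\hat x)}-1\Bigr)\ge2\mu\Bigl(\frac{\eta}{\sqrt{p_j(\hat x)}}-s\Bigr).
\end{aligned}
$$

Thus $\eta/\sqrt{p_j(\hat x)}\le3U^2/\mu$, which is the second bound. □

Put $\hat\lambda_i=\mu/p_i(\hat x)$. Then $\hat z=(\hat x,\hat\lambda)$ is a root of the system $P\in\mathcal P$ given by

$$
\nabla F(x)-w-\sum_{i=1}^s\lambda_i\nabla p_i(x)=0,\qquad \lambda_ip_i(x)-\mu=0\quad(i=1,\dots,s). \tag{3.3}
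$$

The lower right block of $P'(\hat z)$ is $\operatorname{diag}(p_i(\hat x))$, and its Schur complement is

$$
\nabla^2F-\sum_i\hat\lambda_i\nabla^2p_i+\sum_i\frac{\hat\lambda_i}{p_i}\nabla p_i\nabla p_i^T=\nabla^2G_0(\hat x). \tag{3.4}
$$

A small random $w$ makes this matrix well conditioned. The proof is a covering argument of the kind used in quantitative versions of Sard's theorem [21].

**Lemma 3.2** *Let (3.1) be feasible, let $\omega\le1/\sqrt d$, and suppose that $1/\eta$, $1/\mu$ and $1/\omega$ are $2^{\ell^{O(1)}}$. Choose $w$ uniformly from a grid in $[0,\omega)^d$ of sufficiently small mesh $2^{-\ell^{O(1)}}$. With probability at least $7/8$, every minimizer of $G_w$ gives a nonsingular root of (3.3) with $|\hat z|,|P'(\hat z)^{-1}|\le2^{\ell^{O(1)}}$.*

*Proof* By Lemma 3.1, all minimizers lie in the compact convex set

$$
\Omega_0=\{x\in\Omega\mid p_i(x)\ge p_{\min}\text{ for all }i\},
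$$

which does not depend on $w$. On $\Omega_0$, the first two derivatives of $\Phi=\nabla G_0$ are bounded by some $L=2^{\ell^{O(1)}}$. A minimizer satisfies $\Phi(\hat x)=w$.

Call $x\in\Omega_0$ degenerate if $\|\Phi'(x)v\|\le\delta$ for some unit vector $v$. Cover $\Omega_0$ by $2^{\ell^{O(1)}}\delta^{-d}$ cubes of diameter $\delta$. Suppose that a cube contains a degenerate point $x^0$, with vector $v$. Since $\Phi'$ is symmetric, every $x\in\Omega_0$ in that cube satisfies

$$
\|\Phi(x)-\Phi(x^0)\|\le L\delta,\qquad |v^T(\Phi(x)-\Phi(x^0))|\le(L+1)\delta^2.
$$

Let the mesh be at most $\delta^2$, and choose $j$ with $|v_j|\ge1/\sqrt d$. For $w$ to equal such a $\Phi(x)$, each coordinate other than $w_j$ must lie in an interval of length $2L\delta$. Given those coordinates, $w_j$ must lie in an interval of length $2\sqrt d(L+1)\delta^2$. This has probability at most $2^{\ell^{O(1)}}\delta^{d+1}$.

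A degenerate minimizer therefore exists with probability at most $2^{\ell^{O(1)}}\delta$. This is at most $1/8$ for a suitable $\delta=2^{-\ell^{O(1)}}$. For nondegenerate minimizers, the required bounds follow from (3.2), (3.4) and block inversion. □

**Algorithm 1: Solving (QP-SOC$_R$)**

*Step 1* Eliminate the equalities to obtain (3.1).

*Step 2* Choose $\eta\le\epsilon/2$, $\omega\le\epsilon/(8U\sqrt d)$, and $\mu$ with $\mu s\ln(U/\eta^2)\le\epsilon/4$, all of size $2^{-\ell^{O(1)}}$. Draw $w$ as in Lemma 3.2.

*Step 3* Apply Theorem 2.1 to (3.3) with a sufficiently large $B=\ell^{O(1)}$.

*Step 4* Take the real part of the $x$-block of each listed point and restore the eliminated coordinates. Test $\epsilon$-feasibility in exact arithmetic. Return a point of least value among those that pass, or "none" if no point passes.

**Theorem 3.1** *Algorithm 1 uses at most*

$$
D(d,k+1)\,\ell^{O(1)}\le(2d+1)^k\,\ell^{O(1)},\qquad d=n-\operatorname{rank}A,
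$$

*bit operations, with absolute constants. Any point it returns is rational and $\epsilon$-feasible for (QP-SOC$_R$). If that problem is feasible, then with probability at least $3/4$ a point $x$ with $F(x)\le V(R)+\epsilon$ is returned.*

*Proof* The running time follows from Theorem 2.1 and (2.1). Feasibility of the output is checked in Step 4.

Suppose that the problem is feasible. By Lemma 3.1, a minimizer $\hat x$ of $G_w$ is $\epsilon/2$-feasible and has $F(\hat x)\le V(R)+\epsilon/2$. Let $B$ exceed the bit length of the coefficients of (3.3) and the logarithms of the bounds in Lemma 3.2. Near $\Omega$, the functions $F$ and $\sqrt{q_i}-a_i$ have Lipschitz constants $2^{\ell^{O(1)}}$. So we may also require that a displacement of $2^{-B}$ changes them by at most $\epsilon/2$.

With probability at least $3/4$, both Lemma 3.2 and Theorem 2.1 succeed. The listed approximation of $\hat z$ then passes the test and has value at most $V(R)+\epsilon$. □

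**Remark 3.1** Repeating the algorithm and keeping the best point makes the failure probability exponentially small. If a rational feasible point with slack $\varsigma>0$ in every cone is known, then mixing it into the output with weight $\epsilon/(\epsilon+\varsigma)$ restores exact feasibility.

**Corollary 3.1** *Replace the $k$ cones in (QP-SOC$_R$) by arbitrary quadratic constraints $g_i(x)\le0$ with $\tau$-bit integer coefficients, and suppose that the resulting problem is feasible. In $(2n+3)^k\ell^{O(1)}$ bit operations one can find, with probability at least $3/4$, a point with $Ax=b$, $\|x\|\le R+\epsilon$, $g_i(x)\le\epsilon$ for all $i$, and value at most $\epsilon$ above the optimum.*

*Proof* Choose an integer $\beta=2^{\ell^{O(1)}}$ such that every $\tilde g_i=g_i+\beta(\|x\|^2+1)$ is nonnegative on $\mathbb R^n$. Minimize $F(x)+\Lambda(y-\|x\|^2)$ subject to

$$
Ax=b,\qquad\tilde g_i(x)\le\beta(y+1),\qquad\|x\|^2\le y,\qquad y\le R^2 .
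$$

By (1.1) this is an instance with $k+2$ cones, whose feasible points have norm at most $2R^2$. Setting $y=\|x\|^2$ shows that its value is at most the original optimum.

Apply Theorem 3.1 with tolerance $\epsilon'$. Since $|F|\le2^{\ell^{O(1)}}$ on the ball, a suitable $\Lambda=2^{\ell^{O(1)}}$ forces $y-\|x\|^2\le\epsilon/(2\beta)$ at the output. Now choose $\epsilon'=2^{-\ell^{O(1)}}$ so small that the quadratic inequalities above are violated by at most $\epsilon/(4\Lambda)$. Then $g_i(x)\le\epsilon$ and $\|x\|\le R+\epsilon$, and the penalty term is at least $-\epsilon/4$. The bound on $F(x)$ follows. □

## 4 Unbounded Case

In this section $k$ is fixed, and the degree of a polynomial bound may depend on $k$. As before, we assume that $Ax=b$ has infinitely many solutions. We show that a computable radius with polynomially many bits captures the behavior of (QP-SOC) at infinity.

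### 4.1 Algebraic Bounds

An integer polynomial has *size at most $\Delta$* if its degree in each variable is at most $\Delta$ and its coefficients have modulus at most $2^\Delta$. We use the following standard consequences of the Cauchy and Liouville inequalities [18, Chap. 3]. Let $\alpha$ be a root of a nonzero integer polynomial of size at most $\Delta$.

- The value at $\alpha$ of any integer polynomial of size at most $\Delta$ is zero or has modulus between $2^{-\Delta^{O(1)}}$ and $2^{\Delta^{O(1)}}$.
- Two distinct such numbers $\alpha$ differ by at least $2^{-\Delta^{O(1)}}$.

The next lemma uses the resultant of a deformed system, following Canny [5] and Jeronimo et al. [11].

**Lemma 4.1** *Consider an instance with a fixed number of cones, one of which is a ball centered at the origin. Add a parameter $\sigma$ to some of the functions $a_i$, and let $\psi(\sigma)$ be the optimal value. There is a nonzero $\Pi\in\mathbb Z[\sigma,v]$ of polynomial size such that $\Pi(\sigma,\psi(\sigma))=0$ whenever the instance is feasible.*

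*Proof* Eliminate the equalities and form the system $P$ of (3.3), with $s$ equal to the number of cones. After clearing denominators, its coefficients are integer polynomials in $w,\mu,\eta,\sigma$ of degree at most two. Regard $F-v$, also with denominators cleared, as having bidegree $(2,1)$. Put

$$
\mathcal R(t,w,\mu,\eta,\sigma,v)=\operatorname{Res}(F-v,\ P+tS).
$$

The bihomogeneous resultant vanishes exactly when its $N+1$ arguments have a common zero in $\mathbb P^d\times\mathbb P^s$. Its degree in the coefficients of argument $j$ is the Bézout number $D_j\le2D$ of the other arguments [6]. By [15, Theorem 1.1], its coefficients have modulus at most $\prod_jm_j^{D_j}$, where $m_j$ is the number of monomials allowed in argument $j$. Hence $\mathcal R$ has polynomial size. It is nonzero, because its leading coefficient in $t$ is $\operatorname{Res}(F-v,S)$, which is nonzero by Lemma 2.2.

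Let $\mathcal R_1$ be the lowest nonzero coefficient of $\mathcal R$ in $t$. Fix a feasible $\sigma$, numbers $\eta,\mu\in(0,1]$, and a regular value $w$ of $\nabla G_0$ on $\Omega$ with $\|w\|\le1$. By (3.4), a minimizer $\hat x$ of $G_w$ gives a nonsingular root of $P$. This root continues to a root $(x(t),\lambda(t))$ of $P+tS$, and $\mathcal R$ vanishes at $v=F(x(t))$. Dividing by the lowest power of $t$ and letting $t\to0$ gives

$$
\mathcal R_1(w,\mu,\eta,\sigma,F(\hat x))=0. \tag{4.1}
$$

Take an integer $K$ larger than one plus the total degree of $\mathcal R_1$. Let $\eta\to0$ with $\mu=\eta^K$ and $\frac12\eta^{K^{j+1}}\le w_j\le\eta^{K^{j+1}}$. By Sard's theorem, $w$ can always be chosen to be a regular value. Then $F(\hat x)\to\psi(\sigma)$, by (3.2) for the upper bound and by compactness for the lower bound.

Among the monomials in $(w,\mu,\eta)$ that occur in $\mathcal R_1$, exactly one dominates all the others in this limit. Let $\Pi(\sigma,v)$ be its coefficient. Dividing (4.1) by that monomial and passing to the limit proves the lemma. □

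If the instance is feasible at $\sigma=0$, then $\psi$ is nonincreasing and continuous on $[0,\infty)$. Right continuity follows from compactness. Left continuity follows by mixing an optimal point with a point feasible at $\sigma=0$.

**Corollary 4.1** *If $V$ is finite, it is a root of a nonzero integer polynomial of polynomial size.*

*Proof* Apply Lemma 4.1 with the additional cone $\|x\|\le\sigma$. As $\sigma\to\infty$ we have $\psi(\sigma)\to V$. So the leading coefficient of $\Pi$ in $\sigma$ vanishes at $V$. □

**Lemma 4.2** *Let $\psi$ be continuous and monotone on $(0,1]$, with limit $\psi_0\in[-\infty,\infty]$ at zero. Suppose that $\Pi(\sigma,\psi(\sigma))=0$, where $\Pi\neq0$ has size at most $\Delta$ and $\Delta\ge2$. Let $0<\delta\le1/(2\Delta)$ and $0<\sigma\le\delta^\Delta2^{-5\Delta^2}$.*

*(a) If $\psi_0$ is infinite, then $|\psi(\sigma)|>2^{\Delta+2}$, and $\psi(\sigma)$ has the sign of $\psi_0$.*

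*(b) If $\psi_0$ is finite, then $|\psi(\sigma)|\le2^{\Delta+1}$ and $|\psi(\sigma)-\psi_0|\le2\Delta\delta$.*

*Proof* After division by a power of $\sigma$, write $\Pi=\Pi_0(v)+\sigma\Pi_1(\sigma,v)$ with $\Pi_0\ne0$. The roots of $\Pi_0$ have modulus at most $2^\Delta+1$, and a finite $\psi_0$ is one of them.

Let $v$ be real, with $|v|\le2^{\Delta+2}$ and at distance at least $\delta$ from every complex root of $\Pi_0$. Then $|\Pi_0(v)|\ge\delta^\Delta$ and $|\Pi_1(\sigma,v)|<2^{5\Delta^2}$. So $\psi$ does not take the value $v$ on the stated range of $\sigma$.

The image of that range is connected. It therefore lies either in one of the half-lines $\pm v>2^{\Delta+2}$, or in one component of the real $\delta$-neighborhood of the roots. Such a component has length at most $2\Delta\delta$ and lies in $|v|\le2^{\Delta+1}$. The first alternative holds exactly when $\psi_0$ is infinite. □

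### 4.2 Classification and Solution

**Theorem 4.1** *For every fixed $k$, a bounded-error randomized algorithm, polynomial in $n+m+\tau+\log(1/\epsilon)$, decides whether (QP-SOC) is infeasible, is unbounded below, has a finite unattained infimum, or has an optimal solution. If $V$ is finite, it returns an $\epsilon$-feasible point with $|F(x)-V|\le\epsilon$. If $V=-\infty$, it returns an $\epsilon$-feasible point with $F(x)\le-1/\epsilon$.*

*Proof* The algorithm makes a constant number of calls to Algorithm 1, each amplified by repetition. All radii and tolerances below are computed from the size bounds above and have polynomially many bits.

*Step 1: Feasibility.* Corollary 4.1, with the objective $\|x\|^2$, gives an integer $R_0$ such that a nonempty feasible region meets the ball of radius $R_0$. Consider

$$
\min\{y\mid Ax=b,\ y\ge0,\ \|x\|\le R_0+y,\ \sqrt{q_i(x)}\le a_i(x)+y\ \text{ for all } i\}.
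$$

This minimum is attained, and it is zero exactly when (QP-SOC) is feasible. By Corollary 4.1, it is otherwise at least a computable positive number. Run Algorithm 1 with radius $R_0$ and a tolerance below that number. It returns no point for an infeasible instance, and with high probability returns one for a feasible instance. From now on we assume feasibility.

*Step 2: Two-sided approximation of $V(R)$ for $R\ge R_0$.* Relax all cones of (QP-SOC$_R$), including the ball, by $\sigma$. Lemmas 4.1 and 4.2 give $\sigma_0>0$ such that the relaxed value at $\sigma_0$ is at least $V(R)-\epsilon$. Algorithm 1 with tolerance at most $\min(\epsilon,\sigma_0)$ thus returns an $\epsilon$-feasible point with $|F(x)-V(R)|\le\epsilon$.

*Step 3: Finiteness and value.* Let $\Pi$ be the polynomial of Lemma 4.1 for the function $\sigma\mapsto V(R_0+\sigma)$. Let $\Delta\ge\max(2,\log_2(1/\epsilon))$ bound its size. Apply Lemma 4.2 to $\psi(\sigma)=V(R_0+1/\sigma)$ and the polynomial $\sigma^\Delta\Pi(1/\sigma,v)$, with $2\Delta\delta\le\epsilon/2$. This gives a radius $R_1$ such that exactly one of the following holds:

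- $V=-\infty$ and $V(R_1)<-2^{\Delta+2}$;
- $|V(R_1)|\le2^{\Delta+1}$ and $|V(R_1)-V|\le\epsilon/2$.

Step 2 at radius $R_1$, with accuracy $\epsilon/2$, distinguishes the two cases and returns the required point.

*Step 4: Attainment.* Suppose that $V$ is attained, and let $\sigma^*$ be the least $\sigma\ge0$ with $V(R_0+\sigma)=V$. Write $\Pi=(v-V)^e\tilde\Pi$ with $\tilde\Pi(\cdot,V)\not\equiv0$. If $\sigma^*>0$, then $\tilde\Pi(\sigma,V(R_0+\sigma))=0$ for $0\le\sigma<\sigma^*$. By continuity, $\tilde\Pi(\sigma^*,V)=0$.

The coefficients of $\tilde\Pi(\cdot,V)=\partial_v^e\Pi(\cdot,V)/e!$ are values at $V$ of integer polynomials of polynomial size. Corollary 4.1 and the Liouville and Cauchy inequalities therefore bound $\sigma^*$ by a number with polynomially many bits.

We obtain a computable $R_2$ such that a finite $V$ is attained if and only if $V(R_2)=V$. By Corollary 4.1, these two numbers are either equal or separated by a computable gap with polynomially many bits. Steps 2 and 3, run with sufficient accuracy, decide which. □

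**Remark 4.1** Theorem 4.1 also holds deterministically. For a fixed number of quadratic inequalities, one of them strictly convex, Bienstock's algorithm [4] either proves infeasibility or returns a point that violates each inequality by at most $\epsilon'$ and has value at most $\epsilon'$ above the optimum. Its running time is polynomial in the data and $\log(1/\epsilon')$. Writing each cone in (3.1) as $q_i-a_i^2\le0$, $-a_i\le0$, we can use it in place of Algorithm 1 with $\epsilon'=\epsilon^2/9$.

**Example 4.1** When $V=-\infty$, one cannot always return a ray of descent. Take

$$
F(x)=-2x_1,\qquad \sqrt{4x_1^2+x_2^2+3x_3^2}\le2x_3,\qquad x_3-x_2=2 .
$$

The feasible region is described by $x_1^2\le x_2+1$ and $x_3=x_2+2$, so $V=-\infty$. Every recession direction is a nonnegative multiple of $(0,1,1)^T$, along which $F$ is constant.

## 5 Optimality of the Exponent

Randomized SETH [9] implies that, for every $\delta>0$, no bounded-error algorithm decides satisfiability of CNF formulas with $\nu$ variables in time $2^{(1-\delta)\nu}$ times a polynomial in the formula length.

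Our reduction splits the variables into groups, as in [20]. The step specific to cones is that arbitrarily many multiplications by the coordinates of a vector $u\in\mathbb R^r$ can be enforced with only $r+2$ cones.

Let $Z=(X,Y^1,\dots,Y^r)$, where all blocks have the same length. Put

$$
g_i(Z)=\|Z\|^2-2X^TY^i=\|X-Y^i\|^2+\sum_{j\ne i}\|Y^j\|^2\ge0.
$$

By (1.1), the constraints

$$
\|u\|\le1,\qquad\|Z\|^2\le y_0,\qquad g_i(Z)\le y_i\quad(i=1,\dots,r) \tag{5.1}
$$

are $r+2$ second-order cones. Define the quadratic objective

$$
F=\sum_{i=1}^r(1+u_i)y_i+\Bigl(r-\sum_{i=1}^ru_i\Bigr)y_0-(2r-1)\|Z\|^2+2\sum_{i=1}^rX^TY^i. \tag{5.2}
$$

**Lemma 5.1** *Under (5.1),*

$$
F\ge\sum_{i=1}^r\|Y^i-u_iX\|^2+(1-\|u\|^2)\|X\|^2,
$$

*with equality when all $y_i$ are at their lower bounds.*

*Proof* The coefficients of $y_0,\dots,y_r$ in (5.2) are nonnegative and sum to $2r$. Substituting the lower bounds gives $\|Z\|^2-2\sum_iu_iX^TY^i$. Completing squares gives the right-hand side. □

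**Theorem 5.1** *Assume randomized SETH. For every fixed $k\ge6$ and $\delta>0$, no algorithm with the output guarantees of Theorem 3.1 handles all instances with $k$ cones in time $O(\ell^{k-3-\delta})$.*

*Proof* Put $\kappa=k-3$ and $r=\kappa+1$. Take a CNF formula with $\nu$ variables and no empty clause. After padding, split the variables into $\kappa$ groups, each with $T=2^{\lceil\nu/\kappa\rceil}$ assignments. Label the assignments of each group by the numbers $1/(\kappa T),\dots,T/(\kappa T)$.

For a clause $C$, list all pairs $(j_l,\alpha_l)$, $l=1,\dots,L_C$, such that the assignment of group $j_l$ with label $\alpha_l$ satisfies $C$. Then $1\le L_C\le\kappa T$. Let $X$ have coordinates $X_{C,l}$ for all clauses $C$ and $0\le l\le L_C$, and let $n_0$ be its length. Minimize (5.2) subject to the $k$ cones (5.1) and the linear equalities

$$
X_{C,0}=1,\qquad X_{C,l}=Y^{j_l}_{C,l-1}-\alpha_lX_{C,l-1}\quad(1\le l\le L_C),\qquad X_{C,L_C}=0. \tag{5.3}
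$$

Set

$$
R=8kn_0,\qquad \gamma=(4\kappa T)^{-2\kappa T},\qquad\epsilon=\frac{\gamma}{20kR}.
$$

*Satisfiable formulas.* Let $u_1,\dots,u_\kappa$ be the labels of a satisfying assignment. Their squares sum to at most 1, so we can choose $u_r$ with $\|u\|=1$. Put

$$
X_{C,l}=\prod_{l'\le l}(u_{j_{l'}}-\alpha_{l'}),\qquad Y^i=u_iX,
$$

and put the $y_i$ at their lower bounds. Each clause has a vanishing factor, so (5.3) holds. Lemma 5.1 gives $F=0$. Since $|X_{C,l}|\le1$, we have $\|Z\|^2\le2n_0$ and $0\le y_i\le4n_0$, so the point has norm at most $R$. With probability at least $3/4$, the algorithm returns a point with $F\le\epsilon$.

*Unsatisfiable formulas.* Consider any feasible point. Round $u_1,\dots,u_\kappa$ to their nearest labels. The resulting assignment violates some clause $C$. No pair listed for $C$ uses one of these nearest labels. Hence

$$
\Bigl|\prod_{l=1}^{L_C}(u_{j_l}-\alpha_l)\Bigr|\ge(2\kappa T)^{-L_C}.
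$$

By Lemma 5.1 and (5.3), we have $F\ge0$ and

$$
|X_{C,l}-(u_{j_l}-\alpha_l)X_{C,l-1}|\le\sqrt F\qquad(1\le l\le L_C).
$$

Each factor $u_{j_l}-\alpha_l$ has modulus at most 2. Since $X_{C,0}=1$ and $X_{C,L_C}=0$, the product has modulus at most $2^{L_C}\sqrt F$. Thus $F\ge\gamma$ at every feasible point.

Now take an $\epsilon$-feasible point of (QP-SOC$_R$). Divide $u$ by $1+\epsilon$ and increase each $y_i$ by $(R+2)\epsilon$. By (1.1), this restores (5.1), and it does not affect (5.3). It changes $F$ by at most

$$
2r(R+1)\epsilon+2r(R+2)\epsilon\le10kR\epsilon=\gamma/2 .
$$

Every point that the algorithm can return therefore has $F\ge\gamma/2>\epsilon$.

*Running time.* After clearing denominators in (5.3), $\ell$ is at most $T$ times a polynomial in the formula length. The instance can be written in $T^2$ times a polynomial number of steps. The assumed algorithm would thus decide satisfiability in time $T^{\max(2,\kappa-\delta)}$ times a polynomial. Since $\kappa\ge3$ and $T^\kappa=O(2^\nu)$, this contradicts randomized SETH. □

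In particular, under the same hypothesis, the bound of Theorem 3.1 cannot be replaced by $f(k)\,n^{(1-\delta)k}\ell^{C}$ for any function $f$ and constants $\delta>0$ and $C$.

## 6 Conclusion

In a given ball, a quadratic function can be minimized to accuracy $\epsilon$ over $k$ second-order cones and arbitrary linear equalities in randomized time $(2n+1)^k\ell^{O(1)}$. Under randomized SETH, the best possible exponent of $\ell$ for $k\ge6$ lies between $k-3$ and $k$ plus an absolute constant. For fixed $k$, the ball can be removed at polynomial cost, and the conditions imposed in [8] for unbounded regions are not needed.

We have not determined the additive constant. It also remains open whether the exponent $k+O(1)$ can be reached deterministically, or for the exact decisions of Theorem 4.1.
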